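# Data Shapley Values Are Close to Generalized Representers, or the Learner Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that predictive accuracy forces sample based explanations toward *generalized representers*, the products of a global importance and a positive semidefinite kernel. Take any learning algorithm and the Data Shapley values of its predictions. Their squared distance from the generalized representers, times an effective sample size, is excess risk that can be removed, up to a second-order term. No linearity, smoothness or stability of the learner is assumed. Given unlabeled inputs and a uniformly accurate pilot estimate, a black-box procedure removes this risk with polynomially many retrainings. The leading constant is optimal, and the generalized representers are the smallest class of explanations with this property. We also prove a version without a pilot. Finally, we prove a version without any remainder, in which every violation of the symmetric cycle axiom is paid for in cross-entropy, for all label distributions at once.

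## 1 Introduction

Sample based explanations attribute a prediction to the training samples behind it. Retraining-based methods, such as Data Shapley [2, 3], measure what a sample does to the learning algorithm. Gradient-based methods, such as influence functions [5] and representer points [6], multiply a weight attached to the sample by its similarity to the test point. Tsai, Yeh and Ravikumar [1] named explanations of the second form *generalized representers* and argued for them axiomatically. They treat Data Shapley as a separate framework, and they evaluate representers by deleting data and retraining.

This leaves open why the effects of retraining should have the representer form. A learning algorithm is an arbitrary map from datasets to predictors. Nothing in that description makes the effect of one point on another symmetric or positive semidefinite.

In this work, we show that a learner pays in risk for departing from this form. Let $\bar R$ be the excess risk averaged along the learning curve, and let $\lambda_n$ be the harmonic mean of the sample sizes involved. We transform any learner $f$ into a learner $f^*$ with

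$$\bar R(f^*)\le(1+O(\rho^2))\,\bar R(f)-\tfrac12\lambda_n\,\mathbb E\,\mathrm{dist}^2(\text{Data Shapley of }f,\ \text{generalized representers}).$$

Here $\rho$ is the uniform relative error of a pilot estimate. As $\rho\to0$, the factor $\frac12$ can be raised toward the optimal value $1$. The factor $\lambda_n$ is what makes the bound informative, since centered Shapley values themselves have mean square at most $\bar R/\lambda_n$.

We then show that no smaller class satisfies such an inequality. This characterizes generalized representers by risk alone, and it identifies the global importance as the loss derivative. Two further theorems dispense with the pilot, at the price of a non-constructive $f^*$.

### 1.1 Related work

**Sample based explanations:** Influence functions and representer points have the product form by construction, and TracIn [7] is a sum of such products [1]. Ko et al. [8] observed empirically that train-to-test and test-to-train influences are correlated. They verified this for first-order approximations and left a general theory open. Recent structural work factors sample-weight influence into a label Jacobian and residuals [9], and studies Data Shapley for kernel predictors [10]. To our knowledge, no earlier result bounds the distance between an arbitrary learner's retraining effects and the generalized representers.

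**Admissibility:** The closest precedents are statistical. Cohen [11] proved that an admissible linear estimator of a Gaussian mean is symmetric and positive semidefinite. Cline [12] proved an analogue for kernel density estimators. The complete class theorems of Wald [13] and Brown [14] relate admissible rules to Bayes rules, whose predictive symmetries are also classical [15]. Reason et al. [16] price the incoherence of a predictor by a Dutch book. Our results concern nonlinear learners, quantify the loss in prediction risk, and construct the improvement.

**Proof techniques:** We use Moreau's decomposition [17], a squared-distance potential as in Blackwell approachability [18], and a discrete form of the standard variance bound for Skorokhod integrals [19]. The new step is Lemma 13. It shows that the averaging over subsets in the Shapley value pays for the variance of our correction, however unstable the learner is.

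## 2 Problem Definition

Inputs $x\in\mathbb R^d$ follow a fixed distribution $\nu$, which we treat as known. Labels are binary, except in Section 4.3 and Appendix B. A *target* is a measurable $\eta:\mathbb R^d\to[0,1]$, and $P_\eta$ is the law of $z=(x,y)$ with $x\sim\nu$ and $y\sim\mathrm{Bernoulli}(\eta(x))$. We write $D_m=\{z_1,\dots,z_m\}$ for nested i.i.d. samples from $P_\eta$. Datasets are multisets, and $D\pm z$ adds or removes a sample.

A *learner* $f$ measurably assigns a predictor $f_D:\mathbb R^d\to[0,1]$ to each finite dataset $D$. A randomized or order-dependent algorithm enters through its mean prediction over seeds and orderings, whose risk is no larger. The excess squared risk is

$$R_m(f,\eta)=\mathbb E\|f_{D_m}-\eta\|^2_{L^2(\nu)}.$$

Fix weights $w_k>0$ with $w_k/k$ nonincreasing, and put

$$W_m=\sum_{k\le m}w_k,\qquad H_m=\sum_{k\le m}\frac{w_k}{k},\qquad\lambda_m=\frac{W_m}{H_m},\qquad\mathrm{Av}_n[a_m]=\frac1{W_n}\sum_{m=1}^nw_ma_m.$$

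**Definition 1 (Shapley explanation).** Let $|D|=m-1$. Draw $k\in[m]$ with probability $w_k/W_m$, and then a uniform subset $B\subseteq D$ of size $k-1$. For any sample $z$ and test input $x'$, define

$$\phi_D[f](z\to x')=\mathbb E_B\big[f_{B+z}(x')-f_B(x')\big].$$

For $w_k=1$, this is the Data Shapley value of $z$ in the training set $D+z$, and $\lambda_n\sim n/\log n$. For $w_k=k$, it is the Beta(1,2) Shapley value [4], and $\lambda_n=(n+1)/2$.

The explanation depends on the learner at every sample size. We therefore judge the learner by $\bar R_n(f,\eta)=\mathrm{Av}_n[R_m(f,\eta)]$.

## 3 A Risk Axiom for Sample based Explanations

Fix $\delta\in(0,\frac12)$ and a measurable *pilot* $p:\mathbb R^d\to[\delta,1-\delta]$. We view explanations as elements of $L^2(P_p\otimes\nu)$, with norm $\|\cdot\|_p$. The error of the pilot is

$$\rho=\rho(\eta)=\sup_x\frac{|\eta(x)-p(x)|}{\min\{p(x),1-p(x)\}}.$$

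**Definition 2 (Generalized representers).** The class $\mathcal G_p$ consists of the explanations

$$\alpha_p(z)K(x,x')+c(x'),\qquad\alpha_p(z)=\frac{y-p(x)}{p(x)(1-p(x))},$$

where $K\in L^2(\nu\otimes\nu)$ is a symmetric positive semidefinite kernel and $c\in L^2(\nu)$.

The global importance $\alpha_p$ is minus the derivative of the cross-entropy, which is the *target derivative* of [1] evaluated at $p$. The *baseline* $c$ is the same for all training samples, so it does not affect their ranking. The class $\mathcal G_p$ is a closed convex cone. Requiring $K$ to be continuous changes no distance below, because such kernels are dense by the spectral theorem.

**Definition 3 (Defect).** The defect of $f$ with respect to a class $\mathcal C\subseteq L^2(P_p\otimes\nu)$ is

$$\mathrm{Def}_n(f,\eta;\mathcal C)=\lambda_n\,\mathbb E\inf_{G\in\mathcal C}\big\|\phi_{D_{n-1}}[f]-G\big\|_p^2.$$

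The distance is computed on each realized dataset, before the expectation is taken.

**Definition 4 (Risk Axiom).** A class $\mathcal C$ satisfies the risk axiom iff there are constants $a,C,\rho_0>0$ with the following property. For every $n$ and every learner $f$, some learner $f^*$ satisfies

$$\bar R_n(f^*,\eta)\le(1+C\rho^2)\bar R_n(f,\eta)-a\,\mathrm{Def}_n(f,\eta;\mathcal C)\quad\text{for all }\eta\text{ with }\rho\le\rho_0.$$

The axiom says that explanations outside $\mathcal C$ are a symptom of wasted accuracy. One $f^*$ must serve all targets in a neighborhood that does not shrink with $n$ and carries no smoothness restriction. The axiom mentions neither kernels nor symmetry.

**Theorem 5.** *Suppose $\lambda_n\to\infty$. Let $\mathcal C$ be a nonempty closed subset of $L^2(P_p\otimes\nu)$ that is invariant under positive scaling and under adding baselines. Then $\mathcal C$ satisfies the risk axiom iff $\mathcal C\supseteq\mathcal G_p$.*

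Thus accuracy imposes the product form, the symmetry and positivity of the kernel, and the global importance $\alpha_p$. It imposes no further constraint of this kind. The main work is to construct $f^*$.

## 4 Deriving a Better Learner Given Its Explanations

We give three methods. The first is explicit, and the other two need no pilot.

### 4.1 Method 1: Subtracting the Non-Representer Part

Let $\Pi$ be the projection onto $\mathcal G_p$. To an explanation $U$ we attach the operator

$$(A_Ug)(x')=\int\big[U((x,1)\to x')-U((x,0)\to x')\big]g(x)\,d\nu(x)$$

on $L^2(\nu)$. Given $D=\{z_1,\dots,z_m\}$ and a step $t\in(0,1)$, compute

$$U_j=\lambda_m\big(\phi_{D-z_j}[f]-\Pi\phi_{D-z_j}[f]\big),\qquad A=\frac1m\sum_{j=1}^mA_{U_j}.$$

The *repaired learner* $f^t$ outputs the following function, clipped to $[0,1]$:

$$p+(\mathrm{Id}-tA)^{-1}\Big(f_D-p-\frac tm\sum_{j=1}^mU_j(z_j\to\cdot)\Big).\tag{1}$$

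The sum removes the part of each sample's contribution that no generalized representer accounts for. The inverse, which always exists, controls the bias that this removal introduces.

**Theorem 6.** *For every learner $f$, every $n$, and every target with $\rho<1$ and $t(1+\rho)<1$,*

$$\bar R_n(f^t,\eta)\le(1+\kappa)\,\bar R_n(f,\eta)-t\,\mathrm{Def}_n(f,\eta;\mathcal G_p),\qquad\kappa=\frac{t\rho^2}{(1-\rho)(1-t-t\rho)}.\tag{2}$$

*In particular, $t=\frac12$ gives $\kappa=\rho^2/(1-\rho)^2$ for all $\rho<1$.*

The pilot error enters only as a multiple of the learner's own excess risk. Any uniformly consistent pilot therefore makes $\kappa$ vanish, however slowly it converges. The pilot may be fitted on a separate base sample $D'$. One then conditions on $D'$ and applies the theorem to $D\mapsto f_{D'+D}$.

Exact Shapley values are not needed.

**Proposition 7 (Computation).**

*(a) Suppose $\nu$ is supported on $u$ points, and estimate each $\phi_{D-z_j}$ from $s$ independent draws of $B$. For $|D|\le n$, the repair uses at most $ns(2u+1)$ runs of the learner, $n$ least squares problems over positive semidefinite $u\times u$ matrices, and one linear solve. It satisfies (2) with an added term $3n/\sqrt s$.*

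*(b) For general $\nu$, run (a) on a pool of $u>n$ points formed by the training inputs, the test input and fresh unlabeled inputs. The bound holds with a further term $(2+\kappa)n^2/u$. The defect is now the expected defect when $\nu$ is replaced by the empirical distribution of $u$ i.i.d. inputs.*

### 4.2 Method 2: Comparison with Bayes Learners

Without a pilot, we measure the defect at the true target by taking $p=\eta$ in Definitions 2 and 3. Let

$$\bar M_n(f,\eta)=\mathrm{Av}_n\Big[\mathbb E\int|f_{D_{m-1}}-\eta|^4d\nu\Big].$$

**Theorem 8.** *For every learner $f$, every $n$ and every $\gamma\in(0,1)$, there is a learner $f^*$ such that, for all targets with values in $[\delta,1-\delta]$,*

$$\bar R_n(f^*,\eta)\le\bar R_n(f,\eta)-(1-\gamma)\,\mathrm{Def}_n(f,\eta;\mathcal G_\eta)+\frac{288}{\gamma\delta^3}\,\bar M_n(f,\eta).$$

The risk is quadratic in the learner's error, while the remainder is quartic. The kernel used in the proof is an averaged posterior covariance.

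### 4.3 Method 3: Cycles of Log-Likelihood Influence

For the symmetric cycle axiom, neither a remainder nor label noise is needed. Let the label set be any finite set, and let the target $\eta(y\mid x)$ be arbitrary. A learner now outputs probabilities $q_D(z)=q_D(y\mid x)$, and its risk is

$$\bar L_n(q,\eta)=\mathrm{Av}_n\big[-\mathbb E\log q_{D_m}(z')\big],\qquad z'\sim P_\eta.$$

Let $\psi(z\to z')=\mathbb E_B[\log q_{B+z}(z')-\log q_B(z')]$ be the Shapley explanation of the log-likelihood on $D_{n-1}$. For fresh samples $\zeta_1,\zeta_2,\zeta_3$, with $\zeta_4=\zeta_1$, put

$$\Gamma=\sum_{i=1}^3\big[\psi(\zeta_i\to\zeta_{i+1})-\psi(\zeta_{i+1}\to\zeta_i)\big].$$

The equation $\Gamma=0$ is exactly the symmetric cycle axiom of [1] for $e^\psi$ on this triple.

**Theorem 9.** *For every $n$ and every learner with $q\ge e^{-M}$, there is a learner $q^*$ such that, for all targets,*

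$$\bar L_n(q^*,\eta)\le\bar L_n(q,\eta)-\frac{\lambda_n}{12(M+2)}\,\mathbb E\,\Gamma^2.$$

*In particular, if $q$ is admissible for $\bar L_n$, then $\Gamma=0$ almost surely under every target.*

The condition $\Gamma=0$ says that $\psi(z\to z')-\psi(z'\to z)$ has the form $h(z)-h(z')$. So admissible learners with bounded loss obey a Shapley version of the mirrored influence hypothesis [8], up to per-sample offsets.

## 5 Consequences for Particular Learners

### 5.1 Learners That Are Hard to Improve

**Corollary 10.**

*(a) If $\rho<1$ and $\bar R_n(f^{1/2},\eta)\ge(1-\epsilon)\bar R_n(f,\eta)$, then*

$$\mathrm{Def}_n(f,\eta;\mathcal G_p)\le2\Big(\epsilon+\frac{\rho^2}{(1-\rho)^2}\Big)\bar R_n(f,\eta).$$

*(b) Let $\pi$ be a finitely supported prior on targets. If $q\ge e^{-M}$ has $\pi$-average risk within $\epsilon$ of the Bayes risk, then $\lambda_n\mathbb E_\pi\mathbb E\,\Gamma^2\le12(M+2)\epsilon$.*

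Part (a) rearranges (2), and part (b) averages Theorem 9 over $\pi$. Part (a) asks only that one explicit competitor does not beat $f$ by much. Part (b) applies to in-context learners trained on a distribution of tasks. It also turns measured cycle violations into a lower bound on their regret, without computing the Bayes rule.

### 5.2 Extremal Learners

Two simple learners show that both terms in (2) have the right size.

**Proposition 11.**

*(a) Some learner has $\mathrm{Def}_n(f,p;\mathcal G_p)=\bar R_n(f,p)>0$ for all $n$. Hence the coefficient of the defect cannot exceed $1$.*

*(b) Let $w_k=k$ and $p\equiv\frac12$, and suppose $\nu$ is not a point mass. For $\mathcal C=\mathcal G_p$ and any $a>0$, the factor $1+C\rho^2$ in Definition 4 cannot be replaced by $1+o(\rho^2)$.*

## 6 Conclusion and Future Work

We have shown that the part of Data Shapley lying outside the generalized representers is removable risk, and that this property singles out the generalized representers.

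The results have limits. They assume access to the input distribution. They bound the defect relative to the excess risk, so the relative error of a representer is small only when the Shapley values are not much smaller than $\sqrt{\bar R_n/\lambda_n}$. They also do not say that the best kernel is a neural tangent or influence kernel. It remains open to make Theorems 8 and 9 efficient, and to measure how much risk the repair removes from trained networks.

## A Overview

Appendix B extends Theorem 6 to several classes. Appendix C proves four lemmas and then the results of the main text.

## B Extension to Vector Outputs

Let the label set $\mathcal Y$ be finite, let $p(y\mid x)\ge\delta$, and use the squared Euclidean loss on probability vectors. Errors and explanations then take values in $V=\{v\in\mathbb R^{\mathcal Y}:\sum_yv_y=0\}$.

Let $\mathcal G_p$ consist of the functions $\alpha_p(z)^\top K(x,x')+c(x')$. Here $\alpha_p(z)=e_y/p(y\mid x)$, the baseline $c$ is $V$-valued, and $K$ is a matrix-valued positive semidefinite kernel with rows and columns in $V$. Set

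$$\rho=\sup_{x,y}\Big|\frac{\eta(y\mid x)}{p(y\mid x)}-1\Big|,\qquad A_Ug=\int\sum_yg_y(x)\,U((x,y)\to\cdot)\,d\nu(x),$$

and replace clipping by projection onto the simplex. Taking $K(x,x')=g(x)g(x')^\top$ gives (4) below on $L^2(\nu;V)$. The rest of the proof of Theorem 6 is unchanged.

## C Proof of Theoretical Results

### C.1 Four lemmas

Fix a target $\eta$. Let $g$ map datasets to a separable Hilbert space $\mathcal V$, with $\mathbb E\|g_{D_m}\|^2<\infty$ for $0\le m\le n$. Put $I_D(z)=g_{D+z}-g_D$ and $\phi_D=\phi_D[g]=\mathbb E_BI_B$. For a $\mathcal V$-valued function $T$ of $z$, write

$$\|T\|_\eta^2=\int\|T(z)\|^2dP_\eta,\qquad T^\circ=T-\int T\,dP_\eta.$$

For a square-integrable family $(T_D)$ of such functions, write $T_m=T_{D_{m-1}}$ and $T_0=0$. Define

$$\Xi_m(T)=\frac1m\sum_{j=1}^mT^\circ_{D_m-z_j}(z_j),\qquad\mathcal E^\eta_m(T)=\frac1m\mathbb E\|T_m\|_\eta^2+\frac{m-1}m\mathbb E\|T_m-T_{m-1}\|_\eta^2.$$

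Define $\mathcal E_m^p$ in the same way with $\|\cdot\|_p$. The datasets are always drawn from $P_\eta$.

**Lemma 12.** *We have $\mathbb E\langle g_{D_m},\Xi_m(T)\rangle=\mathbb E\langle T_m^\circ,I_m\rangle_\eta$ and $\mathbb E\|\Xi_m(T)\|^2\le\mathcal E_m^\eta(T)$.*

*Proof.* By exchangeability, the first expectation equals $\mathbb E\langle g_{D_m},T_m^\circ(z_m)\rangle$. We may subtract $g_{D_{m-1}}$ from the first factor, because the second has mean zero over $z_m$. This proves the identity.

Now expand $\|\Xi_m(T)\|^2$. Each of the $m$ diagonal terms has expectation at most $m^{-2}\mathbb E\|T_m\|_\eta^2$. For $i\ne j$ and $B=D_m-z_i-z_j$,

$$\mathbb E\big\langle T^\circ_{B+z_i}(z_j),T^\circ_{B+z_j}(z_i)\big\rangle=\mathbb E\big\langle(T_{B+z_i}-T_B)^\circ(z_j),(T_{B+z_j}-T_B)^\circ(z_i)\big\rangle.$$

Indeed, $T_B^\circ(z_j)$ does not involve $z_i$, and the second factor has mean zero over $z_i$. The same argument with $i$ and $j$ exchanged handles $T_B^\circ(z_i)$. By Cauchy–Schwarz, the right side is at most $\mathbb E\|T_m-T_{m-1}\|_\eta^2$. There are $m(m-1)$ such terms, each with coefficient $m^{-2}$. ∎

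We use the following facts about the projection $\Pi$ onto a closed convex cone $\mathcal C$ [17]. The map $S\mapsto S-\Pi S$ is positively homogeneous and 1-Lipschitz. Moreover,

$$\langle S-\Pi S,\Pi S\rangle=0,\qquad\langle S-\Pi S,G\rangle\le0\quad\text{for all }G\in\mathcal C.\tag{3}$$

**Lemma 13.** *Suppose that $g$ is bounded or that $p=\eta$. Let $\mathcal C$ be a closed convex cone in $L^2(P_p;\mathcal V)$, and let $U_D=\lambda_{|D|+1}(\phi_D-\Pi\phi_D)$. Then*

$$\mathrm{Av}_n\big[2\,\mathbb E\langle U_m,I_m\rangle_p-\mathcal E^p_m(U)\big]\ge\lambda_n\,\mathbb E\,\mathrm{dist}_p(\phi_{D_{n-1}},\mathcal C)^2.$$

*Proof.* For $|D|=m-1$, let $S_D=W_m\phi_D$, so that $S_D=\Pi S_D+H_mU_D$. We have $S_\emptyset=w_1I_\emptyset$. A uniform proper subset of $D$ of a given size can be drawn by first deleting a uniform element. Hence, for $m\ge2$,

$$S_D=w_mI_D+\frac1{m-1}\sum_{z\in D}S_{D-z}.$$

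Take the inner product with $U_D$, and set $H_0=0$. Exchangeability and (3) give

$$w_m\mathbb E\langle U_m,I_m\rangle_p=\mathbb E\langle U_m,S_m-S_{m-1}\rangle_p\ge H_m\mathbb E\|U_m\|_p^2-H_{m-1}\mathbb E\langle U_m,U_{m-1}\rangle_p.$$

Put $u_m=\mathbb E\|U_m\|_p^2$ and $d_m=\mathbb E\|U_m-U_{m-1}\|_p^2$. Then $2\mathbb E\langle U_m,U_{m-1}\rangle_p=u_m+u_{m-1}-d_m$, so

$$2w_m\mathbb E\langle U_m,I_m\rangle_p\ge H_mu_m-H_{m-1}u_{m-1}+\frac{w_m}mu_m+H_{m-1}d_m.$$

Since $w_k/k$ is nonincreasing, $H_{m-1}\ge(m-1)w_m/m$. The last two terms therefore sum to at least $w_m\mathcal E_m^p(U)$. Sum over $m\le n$, divide by $W_n$, and note that $H_nu_n/W_n=\lambda_n\mathbb E\,\mathrm{dist}_p(\phi_{D_{n-1}},\mathcal C)^2$. ∎

**Lemma 14 (Bessel inequality for Shapley values).** *We have*

$$\lambda_n\,\mathbb E\|\phi_{D_{n-1}}[g]^\circ\|_\eta^2\le\mathrm{Av}_n\big[\mathbb E\|g_{D_m}\|^2\big].$$

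*Proof.* In Lemma 13, take $p=\eta$ and let $\mathcal C$ be the functions that are constant in $z$. Then $U=U^\circ$, and Lemma 12 gives

$$0\le\mathbb E\|g_{D_m}-\Xi_m(U)\|^2\le\mathbb E\|g_{D_m}\|^2-2\mathbb E\langle U_m,I_m\rangle_\eta+\mathcal E_m^\eta(U).$$

Average over $m$ and apply Lemma 13. ∎

The last lemma is the standard argument behind Wald's theorem [13].

**Lemma 15.** *Let $\mathcal R$ be $\bar R_n$ or $\bar L_n$, and let $\beta$ be a real function on a set of targets. Suppose that, for each finitely supported prior $\pi$ on this set, some learner has $\mathbb E_\pi\mathcal R\le\mathbb E_\pi\beta$. Then a single learner has $\mathcal R\le\beta$ on the whole set.*

*Proof.* Restrict learners to sample sizes $1,\dots,n$. View them in $L^2$ of the measure that draws inputs from $\nu$ and labels uniformly. They form a bounded, closed, convex set, which is weakly compact. Each $\mathcal R(\cdot,\eta)$ is convex and, by Fatou's lemma, lower semicontinuous. It is thus weakly lower semicontinuous. By the finite intersection property, it suffices to achieve $\mathcal R\le\beta+\epsilon$ on finitely many targets, for each $\epsilon>0$.

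Suppose this fails for $\eta_1,\dots,\eta_k$. The vectors in $\mathbb R^k$ that dominate some risk vector form a nonempty convex set. This set misses the open orthant $\{v:v_i<\beta(\eta_i)+\epsilon\text{ for all }i\}$. Separation gives a prior $\pi$ with $\mathbb E_\pi\mathcal R\ge\mathbb E_\pi\beta+\epsilon$ for every learner with finite risks. Mixing with the uniform predictor extends this to all learners, which contradicts the hypothesis. ∎

### C.2 Proof of Theorem 6

Take $g=f-\eta$, $\mathcal V=L^2(\nu)$ and $\mathcal C=\mathcal G_p$. Then $\phi_D[g]=\phi_D[f]$, and the $j$-th correction in (1) is $U_{D-z_j}$ from Lemma 13.

**The inverse is a contraction.** Let $U=U_D$. Applying (3) to the baselines $\pm c$ gives $\int U\,dP_p=0$. Applying it to $\alpha_p(z)h(x)h(x')$ gives $\langle h,A_Uh\rangle\le0$. Hence

$$\int U\,dP_\eta=A_U(\eta-p),\qquad\langle h,A_Uh\rangle\le0\quad\text{for all }h\in L^2(\nu).\tag{4}$$

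The operator $A$ is bounded, and $\langle h,(\mathrm{Id}-tA)h\rangle\ge\|h\|^2$. By the Lax–Milgram theorem, $\mathrm{Id}-tA$ has an inverse of norm at most $1$.

Let $F$ be the function (1) for $D=D_m$. By (4),

$$(\mathrm{Id}-tA)(F-\eta)=g_{D_m}-t\,\Xi_m(U).$$

Clipping does not increase the error. Therefore

$$R_m(f^t,\eta)\le\mathbb E\|g_{D_m}-t\,\Xi_m(U)\|^2.\tag{5}$$

**Change of measure.** Let $r=dP_p/dP_\eta$, so that $|1/r-1|\le\rho$. For every $T$,

$$\|T\|_\eta^2\le(1+\rho)\|T\|_p^2,\qquad\|(1-r)T\|_\eta^2\le\frac{\rho^2}{1-\rho}\|T\|_p^2.$$

Write $\mathcal E_m=\mathcal E_m^p(U)$ and $R_m=R_m(f,\eta)$. Lemma 12 gives

$$\mathbb E\|\Xi_m(U)\|^2\le(1+\rho)\mathcal E_m,\qquad\mathbb E\|\Xi_m((1-r)U)\|^2\le\frac{\rho^2}{1-\rho}\mathcal E_m.$$

The function $rU_D$ has mean zero under $P_\eta$. So Lemma 12 also gives

$$\mathbb E\langle g_{D_m},\Xi_m(rU)\rangle=\mathbb E\langle rU_m,I_m\rangle_\eta=\mathbb E\langle U_m,I_m\rangle_p.$$

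**Conclusion.** Expand the right side of (5), and split $U=rU+(1-r)U$ in the cross term. The result is at most

$$R_m-2t\,\mathbb E\langle U_m,I_m\rangle_p+2t\sqrt{\frac{\rho^2R_m\mathcal E_m}{1-\rho}}+t^2(1+\rho)\mathcal E_m.$$

With $\theta=1-t(1+\rho)>0$, the third term is at most $t\theta\mathcal E_m+\kappa R_m$. Thus

$$\mathbb E\|g_{D_m}-t\,\Xi_m(U)\|^2\le(1+\kappa)R_m-t\big(2\mathbb E\langle U_m,I_m\rangle_p-\mathcal E_m\big).$$

Average over $m$ and apply Lemma 13. ∎

### C.3 Proof of Theorem 5

If $\mathcal C\supseteq\mathcal G_p$, the axiom follows from Theorem 6 with $a=\frac12$, $C=4$ and $\rho_0=\frac12$.

For the converse, consider a finitely supported prior on targets bounded away from $0$ and $1$. Let $b_B$ and $C_B$ be the posterior mean and covariance kernel of $\eta$ given $B$. Bayes' rule gives

$$b_{B+z}(x')-b_B(x')=\alpha_{b_B}(z)\,C_B(x,x').\tag{6}$$

Indeed, for $y=1$ we have $b_{B+z}(x')=\mathbb E[\eta(x)\eta(x')\mid B]/b_B(x)$. For $y=0$, replace $\eta(x)$ and $b_B(x)$ by their complements.

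Let $K(x,x')=\sum_{i=1}^kh_i(x)h_i(x')$ with bounded $h_i$, and put $G=\sum_i\sup|h_i|$. Take the prior $\eta=p+\epsilon\sum_i\sigma_ih_i$ with independent uniform signs $\sigma_i$. Apply the axiom to the Bayes learner $f=b$.

On the support of the prior, $\rho\le G\epsilon/\delta$ and $\bar R_n(b,\eta)\le4G^2\epsilon^2$. No learner has smaller prior risk than $b$. Averaging the axiom therefore gives, for small $\epsilon$,

$$a\,\mathbb E_\pi\mathrm{Def}_n(b,\eta;\mathcal C)\le4CG^4\epsilon^4/\delta^2.$$

Fix $n$ and let $\epsilon\to0$. Uniformly over $|B|\le n$, each sign pattern has posterior probability $2^{-k}(1+O(\epsilon))$. By (6), $\epsilon^{-2}\phi_D[b]\to\alpha_pK$ uniformly. Since $\mathcal C$ is invariant under scaling,

$$a\,\lambda_n\,\mathrm{dist}_p(\alpha_pK,\mathcal C)^2\le4CG^4/\delta^2.$$

Letting $n\to\infty$ shows that $\alpha_pK\in\mathcal C$. These kernels are dense among the positive semidefinite kernels in $L^2(\nu\otimes\nu)$. As $\mathcal C$ is closed and invariant under baselines, it contains $\mathcal G_p$. ∎

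### C.4 Proof of Proposition 7

(a) Each sampled $B$ needs one run on $B$ and one run on each of the $2u$ datasets $B+z$. Marginal contributions lie in $[-1,1]$, so the estimate satisfies $\mathbb E\|\hat\phi-\phi\|_p^2\le1/s$.

The estimated residual $\hat U$ still satisfies (4), so (5) holds with $\hat U$. The residual map is 1-Lipschitz and $\lambda_m\le n$, so $\mathbb E\|\hat U-U\|_\eta^2\le2n^2/s$. Each $z_j$ is independent of $D-z_j$ and of the subset draws. The triangle inequality then gives

$$\big(\mathbb E\|\Xi_m(\hat U)-\Xi_m(U)\|^2\big)^{1/2}\le n\sqrt{2/s}.$$

The clipped risk is at most $1$. It therefore exceeds the right side of (5) by at most $2n\sqrt{2/s}\le3n/\sqrt s$.

(b) Consider a second experiment. Draw $u$ i.i.d. inputs, and then draw the $m$ training inputs and the test input from this pool with replacement. Part (a) applies conditionally on the pool. The $m+1$ indices are distinct except with probability at most $n^2/u$. Given that they are distinct, this experiment has the same law as the actual one. Losses lie in $[0,1]$, so the risks of $f$ and of its repair each differ by at most $n^2/u$ between the two experiments. ∎

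### C.5 Proof of Theorem 8

By Lemma 15, it suffices to prove the inequality on average over a finitely supported prior $\pi$, with the Bayes learner $b$ as $f^*$. All expectations below include $\eta\sim\pi$.

**Decomposition.** By (6), for $D=D_{n-1}$,

$$\phi_D[f]=\phi_D[f-b]+\alpha_\eta\,\mathbb E_BC_B+Q_D,\qquad Q_D=\mathbb E_B\big[(\alpha_{b_B}-\alpha_\eta)C_B\big].$$

The middle term lies in $\mathcal G_\eta$, and $\mathcal G_\eta$ is invariant under baselines. Hence

$$(1-\gamma)\,\mathrm{dist}_\eta(\phi_D[f],\mathcal G_\eta)^2\le\|\phi_D[f-b]^\circ\|_\eta^2+\gamma^{-1}\|Q_D\|_\eta^2.$$

Lemma 14 and the orthogonality property of the posterior mean give

$$\lambda_n\mathbb E\|\phi_D[f-b]^\circ\|_\eta^2\le\mathrm{Av}_n\big[\mathbb E\|f_{D_m}-b_{D_m}\|^2\big]=\mathbb E\big[\bar R_n(f,\eta)-\bar R_n(b,\eta)\big].$$

It remains to show that $\lambda_n\mathbb E\|Q_D\|_\eta^2\le288\,\delta^{-3}\,\mathbb E\bar M_n$.

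**Reduction to a martingale.** Write $b_k=b_{D_k}$ and $C_k=C_{D_k}$. Cauchy–Schwarz gives $\|\sum_kw_kT_k\|^2\le H_n\sum_kkw_k\|T_k\|^2$. With Jensen's inequality and exchangeability, this yields

$$\lambda_n\mathbb E\|Q_D\|_\eta^2\le\frac1{W_n}\sum_{k=1}^nkw_k\,\mathbb E\|(\alpha_{b_{k-1}}-\alpha_\eta)C_{k-1}\|_\eta^2.\tag{7}$$

At a fixed input, where $b,\eta\in[\delta,1-\delta]$,

$$\mathbb E_{y\sim\eta}(\alpha_b-\alpha_\eta)^2=(b-\eta)^2\Big[\frac1{b^2\eta}+\frac1{(1-b)^2(1-\eta)}\Big]\le\frac{2(b-\eta)^2}{\delta^3}.$$

Fix $x$. Let $v_k=C_k(x,x)$ be the posterior variance, and let $\Delta_k=b_k(x)-b_{k-1}(x)$. The $\Delta_k$ are martingale differences. By (6) and the symmetry of $C_{k-1}$,

$$\mathbb E[\Delta_k^2\mid D_{k-1}]=\int\frac{C_{k-1}(x,x')^2}{b_{k-1}(x')(1-b_{k-1}(x'))}\,d\nu(x')\ge4\int C_{k-1}(x,x')^2d\nu(x').$$

Conditioning on $D_{k-1}$ now shows that the $k$-th expectation in (7) is at most $a_k/(2\delta^3)$, where $a_k=\int\mathbb E[v_{k-1}\Delta_k^2]\,d\nu(x)$.

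**Tail sums.** Fix $m$ and put $Y=\eta(x)-b_{m-1}(x)$. For $k\ge m$, we have $v_{k-1}\le\mathbb E[Y^2\mid D_{k-1}]$. Doob's inequality gives

$$\Big\|\max_{m\le k\le n}v_{k-1}\Big\|_2\le2\|Y\|_4^2.$$

Burkholder's inequality [20] states that $\|(\sum\Delta_k^2)^{1/2}\|_4\le3\|\sum\Delta_k\|_4$ for martingale differences. Since $\sum_{k=m}^n\Delta_k=\mathbb E[Y\mid D_n]$, we get $\|\sum_{k=m}^n\Delta_k^2\|_2\le9\|Y\|_4^2$.

Finally, $Y$ is $\eta(x)-f_{D_{m-1}}(x)$ minus its conditional mean given $D_{m-1}$. So $\|Y\|_4\le2\|\eta(x)-f_{D_{m-1}}(x)\|_4$. Cauchy–Schwarz and integration over $x$ give

$$\sum_{k=m}^na_k\le2\cdot9\cdot16\;\mathbb E\int|f_{D_{m-1}}-\eta|^4d\nu.$$

Since $w_j/j$ is nonincreasing, $kw_k\le2W_k$. Hence

$$\sum_{k=1}^nkw_ka_k\le2\sum_{m=1}^nw_m\sum_{k=m}^na_k\le576\,W_n\,\mathbb E\bar M_n.$$

Substituting in (7) completes the proof. ∎

### C.6 Proof of Theorem 9

By Lemma 15, it again suffices to treat a finitely supported prior $\pi$. Put

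$$Z(D)=\sum_\eta\pi(\eta)\prod_{(x,y)\in D}\eta(y\mid x).$$

The Bayes learner is $b_D(z)=Z(D+z)/Z(D)$, taken to be uniform when $Z(D)=0$. Under each target in the support, all values of $Z$ used below are almost surely positive.

**Regret controls the log-ratio.** Let $g_D(z')=\log b_D(z')-\log q_D(z')$, so that $g\le M$. Under the joint law of $\eta$, $D_m$ and $z'$, the label $y'$ has conditional law $b_{D_m}(\cdot\mid x')$. Hence $\mathbb Ee^{-g}\le1$.

For $s\le M$, we have $e^{-s}-1+s\ge s^2/(M+2)$. For $s\le0$, this follows from Taylor's theorem. For $s\ge0$, it follows from $e^{-s}\ge(2-s)/(2+s)$. Therefore

$$\mathbb E\,g_{D_m}(z')^2\le(M+2)\,\mathbb E\,g_{D_m}(z')<\infty.$$

Apply Lemma 14 to each target in the support, with $\mathcal V=L^2(P_\eta)$. Writing $T=\phi_{D_{n-1}}[g]$, we obtain

$$\lambda_n\,\mathbb E\|T^\circ\|_\eta^2\le(M+2)\,\mathbb E_\pi\big[\bar L_n(q,\eta)-\bar L_n(b,\eta)\big].\tag{8}$$

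**The log-ratio controls the cycles.** The quantity

$$\log b_{B+z}(z')-\log b_B(z')=\log\frac{Z(B+z+z')\,Z(B)}{Z(B+z)\,Z(B+z')}$$

is symmetric in $z$ and $z'$. So $\Gamma$ equals minus the same cycle sum formed from $T$.

A cycle sum is unchanged by adding to $T$ a function of only one of its arguments. We may thus replace $T$ by its version $\tilde T$ centered in both arguments, which satisfies $\|\tilde T\|_\eta\le\|T^\circ\|_\eta$. Given $\eta$ and $D_{n-1}$, the three terms $\tilde T(\zeta_i,\zeta_{i+1})-\tilde T(\zeta_{i+1},\zeta_i)$ are orthogonal. Each has second moment at most $4\|\tilde T\|_\eta^2$.

Hence $\mathbb E\Gamma^2\le12\,\mathbb E\|T^\circ\|_\eta^2$. Together with (8), this verifies the hypothesis of Lemma 15. ∎

### C.7 Proof of Proposition 11

(a) Let $h(z)=-\delta(y-p(x))$, viewed as an explanation that is constant in $x'$. Define $f_\emptyset=p$ and $f_D=p+|D|^{-1}\sum_{z\in D}h(z)$. At $\eta=p$, we have $R_m=\|h\|_p^2/m$, so $\bar R_n=\|h\|_p^2/\lambda_n$.

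For $|B|=k-1$, the marginal contribution is $h/k$ plus a baseline. So $\phi_{D_{n-1}}$ is $h/\lambda_n$ plus a baseline. Moreover,

$$\langle h,\alpha_pK+c\rangle_p=-\delta\iint K\,d\nu\,d\nu\le0.$$

The distance to $\mathcal G_p$ is therefore $\|h\|_p/\lambda_n$, and the defect equals $\bar R_n$.

(b) Choose a set $E$ with $\omega=\nu(E)(1-\nu(E))>0$. For $0<s\le\frac18$, put $\epsilon=s^2$ and $n=\lfloor1/(64\epsilon^2)\rfloor$. Take the uniform prior on the two targets $\frac12+s\mathbf 1_E\pm\epsilon$, both of which have $s\le\rho\le3s$. Let $b$ be the Bayes learner, and let $\tau_B$ be the posterior mean of the sign. Then $C_B=\epsilon^2(1-\tau_B^2)$ and $\bar R_n(b,\eta)\le4\epsilon^2$.

The Kullback–Leibler divergence between the two laws of one sample is at most $18\epsilon^2$. The quantity $\mathbb E|\tau_B|$ is the total variation distance between the two laws of $B$. Pinsker's inequality thus gives $\mathbb E\tau_B^2\le\frac12$ for $|B|\le n$.

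Average $\alpha_{b_B}(x,y)$ over a uniform label $y$. The result is a constant at most $-4(s-\epsilon)$ on $E$, and a constant at least $-5\epsilon$ off $E$. By (6), the same average of $\phi_D[b]$ takes two values that differ by at least $2s\epsilon^2\,\mathbb E_B(1-\tau_B^2)$. For members of $\mathcal G_p$, this average does not depend on $x$. Hence, by Jensen's inequality,

$$\mathbb E_\pi\mathrm{Def}_n(b,\eta;\mathcal G_p)\ge\lambda_n\,\omega s^2\epsilon^4\ge\frac{\omega s^2}{512}\,\mathbb E_\pi\bar R_n(b,\eta).$$

No learner has smaller prior risk than $b$, so a factor $1+o(\rho^2)$ is impossible as $s\to0$. ∎
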